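# Serial inventory systems with general backorder costs: The worst case of base-stock policies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Echelon base-stock policies are optimal in serial inventory systems with convex costs. They can cease to be optimal once the backorder cost has a fixed component, as it does when a fill rate or a stockout probability is priced. We determine how much can be lost. Consider $N$ stages, fixed leadtimes, iid demands with any distribution of finite mean, and any nonnegative backorder cost that is nondecreasing in the backlog. We show that the long-run average cost of the best echelon base-stock policy is within the factor $\rho_N=1/[1-(1-1/N)^N]<e/(e-1)$ of the optimum over all policies. The same factor applies to the cost in excess of the optimum of the convex part of the model. For every $N$ the factor is best possible, already with a fixed charge per stockout period: for the excess cost when holding costs are linear, and for the total cost when they may be convex. For a fixed charge per backordered unit the bound holds, but its sharpness is left open.

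**Keywords:** Inventory; Multi-echelon systems; Backorder costs; Service constraints; Martingale inequalities

## 1. Introduction

A supply chain is commonly run by giving each stage a target for its echelon inventory position. The justification for this practice is the theorem of Clark and Scarf [7], extended to average costs by Federgruen and Zipkin [8] and given a short proof by Chen and Zheng [6]. It says that such an echelon base-stock policy is optimal in a serial system with convex costs. But the most common measures of service do not lead to convex costs. Pricing the fill rate puts a fixed charge on each backordered unit. Pricing the stockout probability puts a fixed charge on each period that ends with a backlog. Either charge destroys convexity.

For a single location, Chen and Zheng [5] showed what can replace convexity. With fixed and proportional charges per backordered unit, the loss function is quasiconvex for all cost rates exactly when a ratio of two leadtime demand distribution functions is monotone. They also showed that this condition can fail, and they pointed out that the shape of the loss function matters for multi-location models as well. Rosling [12] added the charge per stockout period and gave conditions based on logconcavity. Huh, Janakiraman, Muharremoglu and Sheopuri [11] allowed costs that depend on the age of a backorder, and Adrián, Badía and Sangüesa [1] treated random leadtimes. These papers concern one location, and they obtain convexity or quasiconvexity by restricting the costs or the demand.

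For serial systems with service constraints, Boyaci and Gallego [3] and Shang and Song [14] optimize within the class of base-stock policies, and Axsäter [2] obtains an optimal policy under additional assumptions. Distribution-free guarantees, such as the one for the balancing policies of Levi, Roundy, Truong and Wang [10], have been developed for convex backorder costs. We know of no earlier bound on the loss from using base-stock policies when both the demand distribution and the backorder cost are general.

The loss is real. Suppose a stage cannot reach its target because its supplier is short. A partial shipment may then add to the holding cost while doing little for service, so that it is better to leave the stock upstream. A base-stock policy never does this, and the error can recur at every stage.

We show that the loss is nevertheless bounded, and we find the exact bound. Let $C^*$ be the optimal average cost and $C^B$ the best cost among echelon base-stock policies. Let $C^0\ge0$ be the Clark–Scarf optimum when the nonlinear part of the backorder cost is dropped. For $N$ stages, fixed leadtimes, iid demands and any nondecreasing backorder cost, we prove

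$$C^B-C^0\le\rho_N\,(C^*-C^0),\qquad \rho_N=\frac{1}{1-(1-1/N)^N}.$$

In particular $C^B\le\rho_NC^*$. The factor is $1$, $4/3$ and $27/19$ for one, two and three stages, and it increases to $e/(e-1)\approx1.582$. With linear holding costs and a fixed charge per stockout period, the displayed inequality cannot be improved for any $N$. If convex holding costs are allowed, neither can $C^B\le\rho_NC^*$.

The proof makes no use of the shape of the loss function. We start from an arbitrary policy and take a common quantile of its echelon inventory positions as base-stock levels. The resulting shortages are governed by the maximum of a supermartingale of length $N$, and $\rho_N$ comes from an inequality of Hill and Kertz [9] for such maxima. Rounding at a common random quantile is a familiar device in scheduling; see Chekuri, Motwani, Natarajan and Stein [4].

Section 2 proves the bound for periodic review, and Section 3 carries it over to continuous review. Section 4 treats service constraints and setup costs at the top stage. Section 5 shows that base-stock policies can be suboptimal under the costs of [5], and then constructs the worst cases.

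## 2. Periodic review model

Customers are served by stage 1. Stage $j<N$ is supplied by stage $j+1$, and stage $N$ by a source with ample stock. A shipment to stage $j$ takes $L_j\ge0$ periods. At the start of a period, deliveries are received and orders are placed, from stage $N$ down to stage 1. An order is nonnegative and cannot exceed the stock on hand at the supplying stage. The demand $D_t$ then occurs. Demands are iid and nonnegative, with a finite positive mean. Stage 1 fills them in order of arrival whenever it has stock, and backorders the rest. For convenience, the system starts empty.

Let $B_t$ be the backlog at the end of period $t$. Let $\mathrm{IP}_j(t)$ be the echelon inventory position of stage $j$ after ordering, that is, all stock at or in transit to stages $1,\dots,j$, less the backlog. Three costs are charged in period $t$.

(i) Each unit on hand at stage $j$ at the end of the period costs $H_j$, where $H_1>\dots>H_N>0$. Put $H_{N+1}=0$ and $h_j=H_j-H_{j+1}$. We omit the cost of stock in transit, which is the same for all policies that keep up with demand.

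(ii) There may be holding surcharges $A_j(\mathrm{IP}_j(t))$, where $A_j$ is finite, convex, nondecreasing and zero on $(-\infty,0]$. Holding costs are called *linear* if all $A_j$ vanish.

(iii) The backorder cost is $pB_t+f(B_t;D_{t-L_1},\dots,D_t)$. Here $p\ge0$, and $f\ge0$ is nondecreasing in its first argument.

The costs of [5] correspond to $f=\pi\min\{B_t,D_t\}$. A charge per stockout period corresponds to $f=b\,1(B_t>0)$. Let $C^*$ be the infimum, over all nonanticipating policies, of the lower limit of the expected cost per period.

As in [6], we follow the decisions down the chain. Given a period $t$, put $t_N=t$ and $t_{j-1}=t_j+L_j$, and let $y_j=\mathrm{IP}_j(t_j)$. For $j\ge2$, let $Z_j$ be the demand in periods $t_j,\dots,t_{j-1}-1$. Let $Z_1$ be the demand in periods $t_1,\dots,t_1+L_1$. We call $(y_N,\dots,y_1)$ *wave* $t$. Every wave satisfies

$$y_j\le x_j:=y_{j+1}-Z_{j+1},\qquad j<N. \tag{1}$$

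The stock on hand at stage $j+1$ at the end of period $t_j$ is $x_j-y_j$. The net inventory of stage 1 at the end of period $t_1+L_1$ is $y_1-Z_1$. Given $y_1=y$, the expected value of $f$ in that period is a nonnegative, nonincreasing function $U(y)$, which we assume to be finite. We use nothing else about $f$.

A *plan* is a random vector $\mathbf y=(y_N,\dots,y_1)$ that satisfies (1) and is such that, for each $j$, the vector $(Z_1,\dots,Z_j)$ is independent of $(y_j,\dots,y_N,Z_{j+1},\dots,Z_N)$. Its cost is

$$C(\mathbf y)=\Lambda(\mathbf y)+EU(y_1),$$

where

$$\Lambda(\mathbf y)=E\Big[\sum_{j=1}^NA_j(y_j)+\sum_{j=1}^{N-1}H_{j+1}(x_j-y_j)+H_1(y_1-Z_1)^++p(Z_1-y_1)^+\Big].$$

Every wave of every policy is a plan. All costs are nonnegative, and no cost is counted in two waves. Hence

$$C^*\ge\underline C:=\inf_{\mathbf y}C(\mathbf y). \tag{2}$$

Under the echelon base-stock policy with levels $S=(S_1,\dots,S_N)$, stage $j$ raises its position toward $S_j$ as far as the available stock permits. Its steady-state wave is $Y_N=S_N$, $Y_j=\min\{S_j,Y_{j+1}-Z_{j+1}\}$. Thus

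$$Y_1=\min_{1\le j\le N}(S_j-T_j),\qquad T_1=0,\quad T_j=Z_2+\dots+Z_j. \tag{3}$$

Write $C(S)$ and $\Lambda(S)$ for the costs of this wave, and let $C^B=\inf_SC(S)$.

The cost $\Lambda$ is not monotone in the positions, since lowering $y_j$ leaves more stock at stage $j+1$. We use the Clark–Scarf recursion to replace it by a monotone cost. Let

$$G_1(y)=A_1(y)+H_1E(y-Z_1)^++pE(Z_1-y)^+ .$$

Given $G_j$, put $g_j(y)=G_j(y)-H_{j+1}y$ and let $s_j\ge0$ minimize $g_j$ over the real line. For $j<N$, define

$$V_j(x)=g_j(\min\{x,s_j\})+H_{j+1}x=G_j(\min\{x,s_j\})+H_{j+1}(x-s_j)^+,$$

$$G_{j+1}(y)=A_{j+1}(y)+EV_j(y-Z_{j+1}).$$

By induction, $G_j$ is finite, nonnegative and convex. Its slope is $-p$ on $(-\infty,0)$, and its limiting slope at $+\infty$ is at least $H_j>H_{j+1}$. So $s_j$ exists. Define

$$C^0=G_N(s_N),\qquad a_j(y)=g_j(\max\{y,s_j\})-g_j(s_j).$$

Each $a_j$ is nonnegative and nondecreasing. Also $C^0\ge0$. If $p=0$, then $G_N(0)=0$, so that $C^0=0$.

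**Lemma 1.** *Every plan satisfies*

$$\Lambda(\mathbf y)\ge C^0+\sum_{j=1}^NEa_j(y_j).$$

*Equality holds if $y_N\ge s_N$ and $y_j\ge\min\{x_j,s_j\}$ for all $j<N$.*

**Proof.** We have $g_j(y)=g_j(\min\{y,s_j\})+a_j(y)$, and $g_j$ is nonincreasing to the left of $s_j$. So for $j<N$ and $y\le x$,

$$G_j(y)+H_{j+1}(x-y)=g_j(y)+H_{j+1}x\ge V_j(x)+a_j(y),$$

with equality if $y\ge\min\{x,s_j\}$. Since $Z_{j+1}$ is independent of $y_{j+1}$, it follows that

$$EG_j(y_j)+H_{j+1}E(x_j-y_j)+EA_{j+1}(y_{j+1})\ge EG_{j+1}(y_{j+1})+Ea_j(y_j).$$

All terms are nonnegative. Applying this for $j=1,\dots,N-1$ in turn gives

$$\Lambda(\mathbf y)\ge EG_N(y_N)+\sum_{j<N}Ea_j(y_j). \tag{4}$$

Finally, $G_N(y)\ge C^0+a_N(y)$, with equality for $y\ge s_N$. □

When $f=0$, Lemma 1 and (2) give the known result that the levels $(s_1,\dots,s_N)$ are optimal and cost $C^0$.

We now turn a plan into a family of base-stock policies. Fix a plan $\mathbf y$, and let $F_j$ be the distribution function of $y_j$. For $0<u<1$, define

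$$q_j(u)=\min\{z:F_j(z)\ge u\},\qquad S_j(u)=\max\{s_j,q_j(u)\}. \tag{5}$$

Let $(Y_N^u,\dots,Y_1^u)$ be the steady-state wave of the policy with levels $S(u)$.

**Lemma 2.** (a) $\Lambda(S(u))\le C^0+\sum_ja_j(q_j(u))$.

(b) *Fix $z$, and put $M_j=F_j(z+T_j)$. Then $M_1,\dots,M_N$ is a supermartingale with values in $[0,1]$, $M_1=F_1(z)$, and*

$$P(Y_1^u\le z)\le P\big(\max_jM_j\ge u\big).$$

**Proof.** Since $S_j(u)\ge s_j$, Lemma 1 holds with equality for the base-stock wave. Moreover, $a_j(Y^u_j)\le a_j(S_j(u))=a_j(q_j(u))$. This proves (a).

By (1) and independence, for every real $w$,

$$F_j(w)\ge P(y_{j+1}-Z_{j+1}\le w)=EF_{j+1}(w+Z_{j+1}).$$

Since $Z_{j+1}$ is independent of $Z_2,\dots,Z_j$, we may substitute $w=z+T_j$ to obtain $E(M_{j+1}\mid Z_2,\dots,Z_j)\le M_j$. If $Y_1^u\le z$, then by (3) some $j$ has $q_j(u)\le S_j(u)\le z+T_j$. For this $j$ we have $M_j\ge u$. □

The supermartingale runs upstream, against the flow of material, and it has one term per stage whatever the leadtimes. The next lemma is a variant of the sharp maximal inequality of Hill and Kertz [9]. We prove it in the form that we need.

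**Lemma 3.** *If $M_1,\dots,M_N$ is a supermartingale with values in $[0,1]$ and $0\le c<1$, then*

$$E\big(\max_jM_j-c\big)^+\le N(1-c^{1/N})\,EM_1.$$

**Proof.** Put $\kappa_0=0$ and $\kappa_n(x)=n(1-x^{1/n})$ for $n\ge1$. We claim that for $n\ge1$, $x,m\in[0,1]$ and $x'=\max\{x,m\}$,

$$x'+m\,\kappa_{n-1}(x')\le x+m\,\kappa_n(x). \tag{6}$$

For $n=1$ this says $\max\{x,m\}\le x+m-xm$, which is true. Let $n\ge2$. If $m\le x$, then (6) follows from

$$nx^{1/n}\le1+(n-1)x^{1/(n-1)}.$$

If $m>x$, then (6) is equivalent to

$$nmx^{1/n}\le x+(n-1)m^{n/(n-1)}.$$

Both are instances of the inequality between geometric and arithmetic means.

Let $R_j=\max\{c,M_1,\dots,M_j\}$ and $e_j=E[R_j+M_j\kappa_{N-j}(R_j)]$. For $j\ge2$, inequality (6) and the supermartingale property give

$$e_j\le E[R_{j-1}+M_j\kappa_{N-j+1}(R_{j-1})]\le e_{j-1}.$$

Also $e_1\le c+\kappa_N(c)EM_1$ by (6). Since $e_N=c+E(\max_jM_j-c)^+$, the lemma follows. □

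From now on let $c=(1-1/N)^N$. Then $N(1-c^{1/N})=1$ and $1/(1-c)=\rho_N$. Write $E_u$ for the average over $u$ uniformly distributed on $(c,1)$.

**Lemma 4.** *For every plan,*

$$E_u[\Lambda(S(u))-C^0]\le\rho_N[\Lambda(\mathbf y)-C^0].$$

*Moreover, $E_uE\,W(Y_1^u)\le\rho_NE\,W(y_1)$ for every nonnegative, nonincreasing function $W$.*

**Proof.** If $v$ is uniform on $(0,1)$, then $q_j(v)$ is distributed as $y_j$. Hence

$$E_u\,a_j(q_j(u))=\rho_N\int_c^1a_j(q_j(v))\,\mathrm dv\le\rho_NEa_j(y_j).$$

The first assertion now follows from Lemmas 2(a) and 1. By Lemmas 2(b) and 3,

$$E_uP(Y_1^u\le z)\le\rho_NE\big(\max_jM_j-c\big)^+\le\rho_NF_1(z)\quad\text{for all }z. \tag{7}$$

By taking limits, the same comparison holds for the open half-lines $(-\infty,z)$ and for the whole line. Each nonempty set $\{y:W(y)>v\}$ is of one of these three types. Integrating over $v>0$ gives the second assertion. □

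**Theorem 1.** *In the periodic review model, for every demand distribution, all leadtimes and all costs of the form (i)–(iii),*

$$C^B-C^0\le\rho_N(\underline C-C^0)\le\rho_N(C^*-C^0).$$

*In particular, $C^B\le\rho_NC^*$.*

**Proof.** Take $W=U$ in Lemma 4 and add the two inequalities. For every plan,

$$C^B-C^0\le E_uC(S(u))-C^0\le\rho_N[C(\mathbf y)-C^0].$$

Now take the infimum over plans and use (2). The last assertion holds because $C^0\ge0$ and $\rho_N\ge1$. □

**Note.** The condition in [5] asks that a ratio of distribution functions be monotone, and it depends on the demand. Inequality (7) says only that a ratio of distribution functions is bounded, and it holds for every demand.

**Note.** The proof is constructive. Suppose that demands are bounded integers and that shipments are integers. Starting from $J_1=G_1+U$, compute

$$J_{j+1}(y)=A_{j+1}(y)+E\min_{v\le y-Z_{j+1}}\{J_j(v)+H_{j+1}(y-Z_{j+1}-v)\}.$$

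Then $\underline C=\min_yJ_N(y)$, and the minimizers define a cheapest plan. A forward pass gives the $F_j$. The family (5) contains finitely many vectors, and the best of them meets the bound. Only functions of one variable are needed.

## 3. Continuous review model

Now let customers arrive in a Poisson process of rate $\lambda$, with iid nonnegative demand sizes of finite positive mean. The leadtimes are nonnegative real numbers, and orders may be placed at any time. The costs (i), (ii) and $pB_t$ accrue as rates. In addition, a customer of size $d$ who finds net inventory $i$ causes a cost $f((d-i^+)^+,d)$, where $f\ge0$ is nondecreasing in its first argument. The choice $f(v,d)=\pi v$ gives the continuous review costs of [5]. The choice $f(v,d)=b\,1(v>0)$ charges for each customer order that is not filled completely.

Let $Z_j$ be the demand over an interval of length $L_j$, now also for $j=1$. With $D$ an independent demand size, put

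$$U(y)=\lambda Ef\big((D-(y-Z_1)^+)^+,D\big),$$

and assume that it is finite. Define $C^*$, $C^B$ and $C^0$ as before, per unit time.

**Theorem 2.** *The inequalities of Theorem 1 hold in the continuous review model with compound Poisson demand.*

**Proof.** Define a wave for every real $t\ge0$, with $Z_j$ the demand in $(t_j,t_j+L_j]$. By independent increments, every wave is a plan. Arrivals are Poisson and the policy is nonanticipating. Hence the expected charges $f$ over an interval equal the expected integral of the rate $\lambda Ef((D-i^+)^+,D)$, evaluated at the current net inventory $i$.

The expected cost up to time $\tau+\sum_jL_j$ is therefore at least the integral of the wave costs over $[0,\tau]$. This gives (2). The steady-state base-stock wave is as in Section 2, and $U$ is nonnegative and nonincreasing. Lemmas 1–4 concern plans only, so they apply unchanged. □

## 4. Service constraints and setup costs

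For a given plan, the levels (5) do not depend on $U$. One construction therefore controls all measures of service together.

Call a *shortage measure* any quantity $EW(y_1)$ with $W$ nonnegative and nonincreasing. Examples are the average backlog, the stockout probability and one minus the fill rate. Say that a policy is *in steady state* if its waves have a common distribution.

**Theorem 3.** *In either review model, take any policy in steady state, and form the levels (5) from its wave with $p=0$.*

(a) *For each $u\in(0,1)$, the base-stock policy $S(u)$ has at most $1/(1-u)$ times the holding cost of the given policy, and at most $1/u$ times each of its shortage measures.*

(b) *If $u$ is drawn once, uniformly from $(c,1)$, then the expected holding cost and every expected shortage measure are at most $\rho_N$ times those of the given policy.*

**Proof.** With $p=0$, $\Lambda$ is the holding cost and $C^0=0$. Part (b) is then Lemma 4.

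For (a), monotonicity gives $(1-u)a_j(q_j(u))\le Ea_j(y_j)$. Lemmas 2(a) and 1 then bound the holding cost. The maximal inequality for nonnegative supermartingales gives $P(\max_jM_j\ge u)\le F_1(z)/u$. Use this in Lemma 2(b) and integrate as in Lemma 4. □

Thus, if a steady-state policy meets a list of service constraints, a randomized base-stock policy meets all of them up to the factor $\rho_N$, with at most $\rho_N$ times the holding cost. We do not claim that it meets them exactly.

Next, suppose that the orders of stage $N$ carry nonnegative costs or restrictions of their own, such as a setup cost, a batch size or a capacity.

**Corollary 1.** *For any policy in steady state, there is a policy that places the same orders at stage $N$, uses echelon base-stock levels at stages $1,\dots,N-1$, and costs at most $\rho_N$ times as much.*

**Proof.** We may assume $N\ge2$. Stage $N$ can reproduce its orders by simulating the given policy on the observed demands. Use the levels $S_j(u)$ for $j<N$, so that now $Y^u_N=y_N$. Inequality (4) holds with equality for the new wave. The ordering costs and the nonnegative term $EG_N(y_N)$ are unchanged, and the terms $a_j$ are bounded as before.

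In Lemma 2(b), replace $M_N$ by $1(y_N\le z+T_N)$. Since $y_N$ is independent of $Z_2,\dots,Z_N$, this variable has the same conditional mean as $M_N$ given $Z_2,\dots,Z_{N-1}$. So Lemma 2(b) and (7) still hold. The cost averaged over $u$ meets the bound, and hence some $u$ does. □

## 5. Discrete demand examples

We first show that base-stock policies can be suboptimal under the costs of [5]. Let $N=2$, $L_1=L_2=1$, $H_1=64$, $H_2=1$, $p=0$ and $\pi=36$, with no surcharges. Demand is 1, 2 or 3 with probabilities 0.50, 0.05 and 0.45. The loss function $G=G_1+U$ is linear between integers and is given in Table 1. It is constant below 1, and its slope exceeds $H_2$ above 4.

**Table 1.** Loss function of stage 1

| $y$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $G(y)$ | 70.20 | 52.20 | 57.40 | 51.40 | 90.65 |

The cost

$$C(S)=E[G(\min\{S_1,S_2-D\})+(S_2-D-S_1)^+]$$

is linear on triangles with integer vertices, so integer levels suffice. A cost below 52.20 requires $S_1\ge4$ and $S_2\ge5$, and then $S_1=4$ is best. The cost is 52.06 for $S_2=5$, 54.60 for $S_2=6$, and at least 52.45 for $S_2\ge7$. So $C^B=52.06$.

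Now keep $S=(4,5)$, but let stage 1 order only up to 2 when $x_1=3$. This is feasible, because in that case the last demand was 2 and the previous position was at most 4. The cost falls to 51.85.

The rest of this section shows that the loss can be as large as Theorem 1 permits. The idea is as follows. A unit of margin protects against a rare, expensive stockout, and anything less than a full unit is useless. The full margin becomes available only after an unusually low demand. A good policy passes stock on toward this margin only when it has all of it. A base-stock policy that aims at the full margin also passes on, and pays for, margins that fall just short.

Fix $N\ge2$ and an integer $L\ge1$. Take $L_1=L-1$ and $L_j=1$ for $j\ge2$. Then $Z_1+\dots+Z_j$ covers $n_j=L+j-1$ periods. Put

$$n=n_N,\qquad \delta=\frac1{2n},\qquad r=\frac1N,\qquad \beta_j=1-\delta^{n_j},$$

so that $0<\beta_1<\dots<\beta_N<1$. For small $\eta>0$, let the demand be $2n+\xi$, where

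$$P(\xi=-n)=r,\qquad P(\xi=w)=\eta^w\quad\text{for }w\in\{1\}\cup\{(1-\delta)\delta^i:0\le i<n\},$$

and $\xi=0$ otherwise. Call a demand *low* if $\xi=-n$. All asymptotic notation refers to $\eta\to0$ with $N$ and $L$ fixed. In particular, $P(\xi>0)=o(1)$. Let $\Xi_k$ be a sum of $k$ independent copies of $\xi$.

**Lemma 5.** *For $1\le k\le n$:*

(a) $P(\Xi_k=1-\delta^k)\ge\eta^{1-\delta^k}$;

(b) *$\Xi_k$ takes no value in $(1-\delta^k,1)$, and it equals 1 only if one term is 1 and the others are 0;*

(c) $P(\Xi_k>1)=o(\eta)$.

**Proof.** For (a), take the terms $(1-\delta)\delta^i$, $i=0,\dots,k-1$. A low demand makes the sum negative. Each of the finitely many sequences without a low demand has probability at most $\eta^w$, where $w$ is its sum. This proves (c).

For (b), it suffices to show that a sum of at most $k$ numbers of the form $(1-\delta)\delta^i$, $i\ge0$, is either at most $1-\delta^k$ or greater than 1. We use induction on $k$, the case $k=0$ being trivial. If no term equals $1-\delta$, the sum is at most $n\delta=1/2\le1-\delta^k$. If two terms do, the sum exceeds 1. If exactly one does, the sum is $1-\delta+\delta\sigma$, where $\sigma$ is a sum of at most $k-1$ numbers of the same form. The induction hypothesis applied to $\sigma$ finishes the proof. □

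We measure the position of stage $j$ from the origin $2n\,n_j$. In these coordinates, $Z_j$ is a copy of $\xi$ for $j\ge2$, and $Z_1$ is a copy of $\Xi_L$. Charge $b=1/P(\Xi_L=1)$ per stockout period. Then

$$b=\frac{1}{L\eta\,P(\xi=0)^{L-1}},\qquad U(y)=bP(\Xi_L>y),\qquad U(y)\ge1\ \text{ for }y<1.$$

Let $\alpha_j=r(1-r)^{j-1}$ for $j<N$, let $\alpha_N=1$, and put $\gamma_j=\alpha_j\delta^{-n_j}$. We first compare policies by the auxiliary cost

$$K(\mathbf y)=\sum_{j=1}^N\gamma_jE(y_j-\beta_j)^++EU(y_1).$$

**Lemma 6.** *Every base-stock wave has $K\ge1-\delta-o(1)$, uniformly in $S$.*

**Proof.** Suppose $S_j<\beta_j$ for some $j$. By (3), a stockout occurs whenever $Z_1+\dots+Z_j=\beta_j$. Lemma 5(a) gives $K\ge b\eta^{\beta_j}$, which tends to infinity. So assume that $S_j\ge\beta_j$ for all $j$.

Let $k\in\{0,\dots,N\}$ be the largest integer such that $S_1,\dots,S_k\ge1$. If $k=N$, stage $N$ alone contributes at least $\gamma_N(1-\beta_N)=1$.

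Let $k<N$. With probability $1-o(1)$, none of $Z_2,\dots,Z_N$ is positive. On that event, $Y_j\ge\min_{i\ge j}S_i\ge\beta_{j+1}$ for all $j\le k$. Since $\gamma_j(\beta_{j+1}-\beta_j)=(1-\delta)\alpha_j$, these stages contribute at least

$$(1-\delta)\sum_{j\le k}\alpha_j-o(1)=(1-\delta)[1-(1-r)^k]-o(1).$$

With probability $(1-r)^k$, none of $Z_2,\dots,Z_{k+1}$ is low. Then $Y_1\le S_{k+1}<1$. Hence $EU(Y_1)\ge(1-r)^k$, and adding the two bounds proves the lemma. □

Now consider the policy whose waves are given by $y_N=\beta_N$ and, for $j<N$,

$$y_j=\begin{cases}1&\text{if }x_j\ge1,\\ \min\{x_j,\beta_j\}&\text{if }x_j<1.\end{cases} \tag{8}$$

**Lemma 7.** *The policy (8) is feasible, and its wave has $K\le1/\rho_N+N/L+o(1)$.*

**Proof.** Clearly $y_j\le x_j$. Since $\xi\le1$, every position lies in $[1-N,1]$. So the positions of a stage in consecutive periods differ by at most $N$, while every demand is at least $n\ge N$. The first order of each stage is positive because the system starts empty. All orders are therefore nonnegative.

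We have $y_j>\beta_j$ only if $y_j=1$, and this requires a low demand among $Z_{j+1},\dots,Z_N$. The first sum in $K$ is thus at most

$$\sum_{j<N}\alpha_j[1-(1-r)^{N-j}]=1-(1-r)^{N-1}-(N-1)r(1-r)^{N-1}. \tag{9}$$

To bound the stockout probability, let $j$ be the smallest index with $y_j\ge\beta_j$. Then $y_i=x_i$ for $i<j$, so the final net inventory is $y_j-(Z_1+\dots+Z_j)$. A stockout requires $Z_1+\dots+Z_j>\beta_j$. By Lemma 5(b) and (c), outside an event of probability $o(\eta)$, this means that one of these $n_j$ periods has $\xi=1$ and the others have $\xi=0$. There are two cases.

*Case 1: The period with $\xi=1$ is not among the last $L$.* This has probability at most $(N-1)\eta P(\xi=0)^L$, which is at most $N/(Lb)$.

*Case 2: It is among the last $L$.* Then $Z_1=1$ and $y_1<1$, an event of probability $P(y_1<1)/b$. If one of $Z_2,\dots,Z_N$ is low and none is positive, then (8) gives $y_1=1$. Hence $P(y_1<1)\le(1-r)^{N-1}+o(1)$.

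Since $b=O(1/\eta)$, we obtain $EU(y_1)\le(1-r)^{N-1}+N/L+o(1)$. Add (9), and note that $(N-1)r(1-r)^{N-1}=(1-1/N)^N$. □

**Theorem 4.** *Let $N\ge2$ and $\epsilon>0$. There are periodic review systems with $N$ stages, finitely many demand values and $f=b\,1(B_t>0)$, of each of the following two kinds:*

(a) *holding costs are linear, and $C^B-C^0>(\rho_N-\epsilon)(C^*-C^0)$;*

(b) *holding costs include piecewise linear convex surcharges, $p=0$, and $C^B>(\rho_N-\epsilon)C^*$.*

**Proof.** Use the demand, the leadtimes and the charge $b$ defined above.

For (b), take $A_j(y)=\gamma_j(y-\beta_j)^+$ in the shifted coordinates, $H_j=(N+1-j)\eta$ and $p=0$. Then $C^0=0$, and every plan has $C\ge K$. Under (8) the stocks on hand are bounded independently of $\eta$, so that $C\le K+o(1)$. By Lemmas 6 and 7,

$$C^B-C^0\ge1-\delta-o(1),\qquad C^*-C^0\le1/\rho_N+N/L+o(1). \tag{10}$$

For (a), take $A_j=0$, $h_j=\gamma_j$ and $p=\eta^{-\theta}$, where $\beta_N<\theta<1$. We show that (10) holds again. The right derivatives of the functions $g_j$ satisfy

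$$g_1'(y)=h_1-(p+H_1)P(Z_1>y),\qquad g_{j+1}'(y)=h_{j+1}+E\min\{g_j'(y-Z_{j+1}),0\}.$$

Hence $g_j'\le h_j$. Induction on $j$ also gives the following bounds, of the type used by Shang and Song [13]:

$$h_j-(p+H_1)P(\Xi_{n_j}>y)\le g_j'(y)\le\sum_{i\le j}h_i-(p+H_1)P(\Xi_{n_j}>y).$$

For $y<\beta_j$, Lemma 5(a) shows that the right side is at most $H_1-\eta^{\beta_j-\theta}$, which is negative for small $\eta$. For $y\ge\beta_j$, Lemma 5(b) and (c) show that the left side is at least $\gamma_j-O(\eta^{1-\theta})$. So for small $\eta$ we have $s_j=\beta_j$ and, uniformly in $y$,

$$(1-o(1))\gamma_j(y-\beta_j)^+\le a_j(y)\le\gamma_j(y-\beta_j)^+.$$

By Lemma 1, every plan has $C-C^0\ge(1-o(1))K$. The policy (8) meets the equality conditions of Lemma 1, so it has $C-C^0\le K$. Lemmas 6 and 7 now give (10).

In both cases, first choose $L$ large, which makes $\delta$ and $N/L$ small, and then choose $\eta$ small. □

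Theorems 1 and 4 determine the worst case over the costs (i)–(iii) for every $N$. They do not determine it for two narrower problems. One is the ratio $C^B/C^*$ when holding costs are linear, since $C^0$ is large in the systems of Theorem 4(a). The other is the case in which the only nonlinear cost is the charge $\pi$ per backordered unit. For both problems $\rho_N$ is an upper bound, and the example of Table 1 shows that the worst ratio exceeds 1 already for two stages. Their exact values remain open.
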